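# ETH-Tight Degree Bounds for Counting $k$-Class Stable Seating Arrangements on Bounded-Treewidth Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable seating arrangement problem asks to place $n$ agents on the vertices of a graph so that no two of them both gain by swapping. Using weighted first-order model counting, Kůla et al. counted stable arrangements in polynomial time when the number $k$ of agent classes, the treewidth and the maximum degree $d$ are all bounded. We determine how far the degree bound can be relaxed, assuming the Exponential Time Hypothesis (ETH). For fixed $k\ge2$ and bounded treewidth, counting takes polynomial time if $d=O((\log n)^{1/k})$. Under ETH, it does not for any efficiently computable degree bound in $\omega((\log n)^{1/k})$, even on trees. On trees of arbitrary degree, counting is $\#\mathsf P$-complete for one fixed two-class preference matrix, and deciding existence is $\mathsf{NP}$-complete for one fixed three-class matrix. In contrast, for fixed $k$ and bounded treewidth, envy-free arrangements can be counted in polynomial time with no degree bound.

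## 1 Introduction

In a seating arrangement problem, $n$ agents are assigned to the $n$ vertices of a seating graph, and the utility of an agent is the sum of its preferences for its neighbors. An arrangement is *envy-free* if no agent would gain by swapping seats with another. It is *stable* if no two agents would both gain by swapping. With unrestricted preferences, deciding whether a stable arrangement exists is $\mathsf{NP}$-complete on matchings (Bodlaender et al., 2020), on paths and cycles (Ceylan et al., 2023), and on grids (Kawase and Miyazaki, 2024).

We consider the case where the agents fall into a fixed number $k$ of classes of indistinguishable agents. Berriaud et al. (2023) solved this case in polynomial time on paths and cycles. Kůla et al. (2025) then showed that weighted first-order model counting (WFOMC) for the two-variable logic $\mathrm C^2$ is tractable under binary evidence of bounded treewidth. As an application, they counted stable and envy-free arrangements in polynomial time on graphs of bounded treewidth and bounded degree (their Theorem 5.1).

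Their model counting theorem has no degree restriction. The degree $d$ enters only through the encoding, whose number of 1-types is exponential in $d$ and appears in the exponent of the running time. One might therefore hope to remove the restriction with a better encoding.

The difficulty is that stability compares the neighborhoods of seats that may be far apart. For example, take two classes, and let entry $(s,t)$ of

$$P=\begin{pmatrix}1&13\\4&53\end{pmatrix}\tag{1}$$

be the utility that an agent of class $s$ gets from a neighbor of class $t$. Consider a class-1 agent whose neighbors are five class-2 agents, and a non-adjacent class-2 agent whose neighbors are 66 class-1 agents. A swap raises their utilities from 65 to 66 and from 264 to 265. We show that such interactions make counting hard on trees, already for this matrix.

### 1.1 Our Contributions

Suppose the preferences are integers of absolute value at most $B$, and put

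$$\mu=\min\{Bd,\ d^k\}.$$

For fixed $k$ and bounded treewidth, we count stable arrangements in time $2^{O(\mu)}$ times a polynomial (Theorem 3.2). The same recursion counts envy-free arrangements in polynomial time for any degree.

Our main result is a matching lower bound on trees (Theorem 4.5). It holds under ETH for every $k\ge2$, provided $B$ is at least a constant depending on $k$. The two theorems place the boundary of polynomial time at $\mu=\Theta(\log n)$. Thus, under ETH, the degree may grow like $(\log n)^{1/k}$ and no faster when preferences are arbitrary. It may grow like $\log n$ and no faster when they are bounded by a sufficiently large constant. The reduction also proves $\#\mathsf P$-completeness on trees for the matrix (1), and gives a limit on extending the WFOMC theorem itself (Corollary 4.6).

Finally, we show that deciding whether a stable arrangement exists is $\mathsf{NP}$-complete on trees for a fixed $3\times3$ matrix (Theorem 5.2). With two classes a stable arrangement always exists, so three is the least possible number.

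*Remark 1.1.* Several earlier results are related. Peters (2016) showed that a degree bound cannot be dropped from his bounded-treewidth algorithms for graphical hedonic games. There the graph records who cares about whom, and preferences are individual. Agarwal et al. (2020) proved $\mathsf{NP}$-completeness of swap stability with two types of agents, using fractional utilities, immobile agents and graphs of unbounded treewidth.

We also borrow two ideas. Grohe and Schweikardt (2018) used degrees in a tree as names that can be compared at a distance, to prove hardness of model checking with counting terms. Van den Broeck et al. (2014) used weights that sum to zero to cancel unwanted models in WFOMC.

## 2 Preliminaries

### 2.1 Seating Arrangements

We write $[k]=\{1,\dots,k\}$. The number $k$ of classes is fixed, and hidden constants may depend on it. An instance $I$ consists of:

- a simple graph $G$ with $n$ vertices, called *seats*, and maximum degree at most $d$, where $d\ge1$;
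- an integer matrix $P=(p_{st})_{s,t\in[k]}$ with $|p_{st}|\le B$, where $B\ge1$;
- class sizes $n_1,\dots,n_k\ge0$ with sum $n$.

Rational preferences can be scaled to integers. We write $|I|$ for the length of the instance.

An arrangement induces a coloring $c:V(G)\to[k]$ by classes. Each coloring with the prescribed class sizes comes from exactly $\prod_s n_s!$ arrangements, so we work with colorings.

Let $N_t(x)$ be the number of neighbors of $x$ of color $t$, and let $u_s(x)=\sum_t p_{st}N_t(x)$. A seat $x$ of color $s$ *envies* another seat $y$ of color $t$ if

$$u_s(y)+\varepsilon_{xy}(p_{st}-p_{ss})>u_s(x),\tag{2}$$

where $\varepsilon_{xy}$ is 1 if $x$ and $y$ are adjacent and 0 otherwise. The left side is the utility of the agent from $x$ after the swap.

Two seats *block* if each envies the other. Seats of the same color never block. A coloring is *stable* if no two seats block, and *envy-free* if no seat envies another. We write $\#\mathrm{SSA}$ and $\#\mathrm{EFSA}$ for the numbers of stable and envy-free arrangements.

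### 2.2 Tree Decompositions

A *tree decomposition* of $G$ is a tree whose nodes $\nu$ carry bags $V_\nu\subseteq V(G)$. Every edge of $G$ lies in some bag, and the nodes containing any given seat form a nonempty subtree. The *treewidth* of $G$ is the least $\tau$ for which all bags can have size at most $\tau+1$.

A rooted decomposition is *nice* if its root and leaves have empty bags and each inner node has one of three types. An *introduce* node adds one seat to the bag of its only child. A *forget* node removes one. A *join* node has two children with the same bag as its own.

For fixed $\tau$, a graph of treewidth at most $\tau$ has a nice decomposition with $O(n)$ nodes and bags of size at most $\tau+1$. One can be found in polynomial time (Bodlaender, 1996; Cygan et al., 2015).

### 2.3 The Source Problem

Our 3-CNF formulas have exactly three literals per clause, with repetitions allowed. Their *size* is the number of variables plus the number of clauses. Counting their satisfying assignments is $\#\mathsf P$-complete. Under ETH, their satisfiability cannot be decided in time $2^{o(\text{size})}$ (Impagliazzo et al., 2001).

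A 2-coloring of a hypergraph is *proper* if every edge contains both colors. We use the following form of a standard reduction.

**Lemma 2.1.** *From a 3-CNF formula $\varphi$ one can compute in polynomial time a hypergraph $H$ with $m=\Theta(\mathrm{size}(\varphi))$ edges such that:*

1. *every edge has at most four vertices, and every vertex lies in one, two or three edges;*
2. *every proper 2-coloring gives each color to half of the vertices;*
3. *the number of proper 2-colorings is twice the number of satisfying assignments of $\varphi$.*

*Proof.* Add the same new variable $x_0$ to every clause. For each variable, with $r$ occurrences, create a path $v_0,\dots,v_{2r+1}$ of two-element edges. Represent its $i$-th occurrence by $v_{2i}$ if positive and by $v_{2i+1}$ if negative. For each clause, add an edge consisting of its four representatives.

Colors alternate along each path, which gives item 2. Proper 2-colorings correspond to assignments under which each extended clause has a true and a false literal. Complementation pairs these assignments up, and those with $x_0$ false are the satisfying assignments of $\varphi$. ∎

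## 3 The Algorithm

We use dynamic programming on a nice tree decomposition, as Kůla et al. (2025) do. Like Berriaud et al. (2023), we record which neighborhoods have occurred so far, but we keep only the extreme ones. Call a pair of seats *bad* if it blocks (for $\#\mathrm{SSA}$), or if one of its seats envies the other (for $\#\mathrm{EFSA}$).

### 3.1 Summaries

For a coloring $c$, a set $X$ of seats and $s,t\in[k]$, let

$$Q_{st}(X)=\{(u_s(x),-u_t(x)) : x\in X,\ c(x)=s\}.$$

For $\#\mathrm{SSA}$, the *summary* of $X$ lists the coordinatewise minimal points of every $Q_{st}(X)$. For $\#\mathrm{EFSA}$, it lists only the minimum of each coordinate of every $Q_{st}(X)$, with $\min\emptyset=\infty$.

**Lemma 3.1.**

1. *The summaries of $X$ and $Y$ determine the summary of $X\cup Y$.*
2. *Let $X,Y$ be disjoint, and let $\varepsilon_{xy}$ have the same value $\varepsilon$ for all $x\in X$ and $y\in Y$. Then $\varepsilon$ and the two summaries determine whether $X\times Y$ contains a bad pair.*
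3. *The number of possible summaries is $2^{O(\mu)}$ for $\#\mathrm{SSA}$ and $n^{O(1)}$ for $\#\mathrm{EFSA}$.*

*Proof.* Item 1 is immediate.

For item 2, let $x$ give the point $(a_1,a_2)\in Q_{st}(X)$, and let $y$ give $(a_1',a_2')\in Q_{ts}(Y)$. By (2), the two envy conditions are

$$a_1+a_2'<\varepsilon(p_{st}-p_{ss}),\qquad a_1'+a_2<\varepsilon(p_{ts}-p_{tt}).$$

Both are preserved when coordinates decrease. Their conjunction can therefore be tested on minimal points, and each one alone on the coordinate minima.

For item 3, all points of $Q_{st}(X)$ come from at most $\min\{d+1,n\}^k$ vectors $(N_1,\dots,N_k)$. This gives the bound for $\#\mathrm{EFSA}$ and the bound $2^{O(d^k)}$ for $\#\mathrm{SSA}$. The minimal points also form an antichain of integer points in $[-Bd,Bd]^2$. An antichain in the plane is determined by its two projections, so there are at most $4^{2Bd+1}$ of them. ∎

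### 3.2 The Recursion

For a node $\nu$, let $S_\nu$ be the set of seats that occur in bags below $\nu$ but not in $V_\nu$. All their neighbors lie in $S_\nu\cup V_\nu$. A coloring of $S_\nu\cup V_\nu$ therefore determines which pairs inside $S_\nu$ are bad. Call it *admissible* if none is. Its *state* consists of:

- the colors on $V_\nu$;
- the number of seats of each color in $S_\nu$;
- for each $a\in V_\nu$, the number of its neighbors of each color in $S_\nu$;
- for each $U\subseteq V_\nu$, the summary of the set $S_\nu^U$ of seats of $S_\nu$ whose neighborhood in $V_\nu$ is exactly $U$.

We compute the number of admissible colorings in each state that occurs.

**The Leaf Node.** There is only the empty coloring.

**The Introduce Node.** The new seat has no neighbor in $S_\nu$. We try all its colors, set its counters to zero, and give the empty summary to every $U$ containing it.

**The Forget Node.** Let $\nu'$ be the child and $a$ the forgotten seat. The state at $\nu'$ determines all $N_t(a)$, and hence the summary of $\{a\}$. We test $\{a\}$ against each $S_{\nu'}^U$ by Lemma 3.1(2), and discard the state if there is a bad pair. Otherwise we update the counters. The set $S_\nu^U$ is $S_{\nu'}^U\cup S_{\nu'}^{U\cup\{a\}}$, together with $a$ if its neighborhood in $V_\nu$ is $U$. Lemma 3.1(1) gives its summary.

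**The Join Node.** For the children $\nu_1,\nu_2$, the sets $S_{\nu_1}$ and $S_{\nu_2}$ are disjoint and have no edges between them. We take each pair of states with the same colors on the bag and test it by Lemma 3.1(2). If there is no bad pair, we add the counters, merge the summaries and multiply the numbers of colorings.

At every node, contributions to the same state are added. At the root, we sum over the states with the prescribed class sizes and multiply by $\prod_s n_s!$.

### 3.3 Time Complexity

If there are $R$ possible summaries, a node has at most

$$k^{\tau+1}(n+1)^{k(\tau+2)}R^{2^{\tau+1}}$$

states. Each state or pair of states is processed in polynomial time. Lemma 3.1(3) now gives the following.

**Theorem 3.2.** *Fix $k$ and $\tau$. For $k$ classes and seating graphs of treewidth at most $\tau$, $\#\mathrm{SSA}$ can be computed in time $2^{O(\min\{Bd,\,d^k\})}|I|^{O(1)}$, and $\#\mathrm{EFSA}$ in time $|I|^{O(1)}$.*

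## 4 The Lower Bound for Counting

Fix $k\ge2$, and let $H$ be a hypergraph from Lemma 2.1 with $m$ edges. We construct a matrix $P$ and a tree $T$, and study the polynomial

$$Z_T(\lambda_1,\dots,\lambda_k)=\sum_{c\text{ stable}}\ \prod_{x\in V(T)}\lambda_{c(x)}.$$

The sum ranges over all class sizes. The coefficient of $\prod_s\lambda_s^{n_s}$ is $\#\mathrm{SSA}/\prod_s n_s!$, so polynomially many calls to $\#\mathrm{SSA}$ determine $Z_T$.

An instance cannot prescribe the class of any seat. We obtain the same effect by evaluating $Z_T$ at a point with $\sum_s\lambda_s=0$, where the unintended colorings cancel.

### 4.1 The Preferences

The construction has one parameter, a positive integer $b\equiv6\pmod{10}$. Put

$$\gamma=b^{k-2},\qquad L=(5k+1)b,\qquad A=\frac{L\gamma-1}{5},\qquad h=\left\lceil\frac{2m}{b^{k-1}}\right\rceil.$$

Since $b\equiv1\pmod5$, the number $A$ is an integer. It satisfies $kb^{k-1}\le A<L\gamma$. The first two rows of $P$ are

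$$(1,\ b,\ \dots,\ b^{k-2},\ A)\qquad\text{and}\qquad(4,\ 4b,\ \dots,\ 4b^{k-2},\ 4A+1),$$

and all other rows are zero. For $k=2$ and $b=6$, this is the matrix (1).

Give color $j<k$ the *value* $b^{j-1}$, and give color $k$ the value 0. The largest value is $\gamma$, attained only by color $k-1$. Let $f(x)=N_k(x)$, and let $g(x)$ be the total value of the neighbors of $x$. Then

$$u_1=g+Af,\qquad u_2=4g+(4A+1)f.$$

Only a seat of color 1 and a seat of color 2 can block.

**Lemma 4.1.** *Let $x$ have color 1 and $y$ color 2. Put $\delta_f=f(x)-f(y)$ and $\delta_g=g(y)-g(x)$, ignoring the edge $xy$ if it is present. If $(\delta_f,\delta_g)=(5,L\gamma)$, then $x$ and $y$ block. If they block in any other case, then $\delta_f\ge6$ and $\delta_g\ge L\gamma+A$. In particular, a seat of degree at most four is never in a blocking pair.*

*Proof.* Ignoring the edge $xy$ accounts exactly for the adjacency term in (2). So the pair blocks if and only if $\delta_g>A\delta_f$ and $4\delta_g<(4A+1)\delta_f$. With $i=\delta_g-A\delta_f$, this says that $i\ge1$ and $\delta_f>4i$.

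Hence $\delta_f\ge5$. For $\delta_f=5$, the only solution is $i=1$, that is, $\delta_g=5A+1=L\gamma$. For $\delta_f\ge6$, we get $\delta_g\ge6A+1$. In both cases, $x$ has degree at least 5 and $y$ has degree at least $L$. ∎

### 4.2 The Tree

There are two kinds of seats, *tokens* and *probes*. Every neighbor of a probe is a token. We start with one *vertex token* for each vertex of $H$. Every other token is created with an intended color $j$ and is called a *$j$-token*. Colorings need not respect these intentions.

To add a probe of *level* $\ell$ with a given set of tokens as *arguments*, we create a seat adjacent to the arguments and to

- $\ell+5$ fresh $k$-tokens, if the probe is *low*;
- $\ell$ fresh $k$-tokens and $L$ fresh $(k-1)$-tokens, if the probe is *high*.

We perform four steps in order. Steps 2 and 3 are empty when $k=2$.

**Step 1: edge probes.** Assign to the edges $e$ of $H$ distinct pairs $(\alpha_e,\beta_e)$ of even integers with

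$$2kL\le\alpha_e<2kL+2h,\qquad 0\le\beta_e<b^{k-1}.$$

There are $hb^{k-1}/2\ge m$ such pairs. Write $\beta_e=\sum_{j<k}a_jb^{j-1}$ with $0\le a_j<b$.

Every probe of $e$ has level $\alpha_e$. Its arguments are $a_j$ fresh $j$-tokens for each $j<k$, and one further token. Add two high probes of $e$, whose further tokens are a fresh $k$-token and a fresh 1-token, respectively. For each $v\in e$, add a low probe of $e$ whose further token is the vertex token of $v$.

**Step 2: scale probes.** For each $j\in[k-2]$, add two probes of level $(2j-1)L$. One is high and has $b$ fresh $j$-tokens as arguments. The other is low and has one fresh $(j+1)$-token as its argument.

**Step 3: equality probes.** For each $j\in[k-2]$ and each existing $j$-token, add a high probe of level $2jL$ with this token as its only argument. Then, for each such $j$, add a single low probe of level $2jL$ whose argument is a fresh $j$-token.

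**Step 4: detectors.** For each $k$-token from Steps 1–3, add a *low detector* adjacent to it and to four fresh $k$-tokens. For each $(k-1)$-token from Steps 1–3, add a *high detector* adjacent to it and to $L-1$ fresh $(k-1)$-tokens. We regard detectors as low and high probes of level 0 without arguments.

Each probe is attached to at most one older seat, so the result is a forest. Every component contains a low detector with four leaves. We link the components in a chain by edges between such leaves, using each leaf at most once. This is the tree $T$.

Every token has degree at most three, and every probe has fewer than $kb$ arguments. There are $O(m)$ edge probes of degree $O(b+h)$, and $O(mb)$ scale and equality probes of degree $O(b)$. Each detector adds $O(b)$ seats. Therefore

$$|V(T)|=O(mb^3h),\qquad d=O\!\left(b+\frac{m}{b^{k-1}}\right),\qquad 0\le p_{st}\le(5k+1)b^{k-1}.\tag{3}$$

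### 4.3 The Weighted Count

Fix a coloring $c$ of the tokens only. It determines $f$ and $g$ on all probes. Call an ordered pair $(x,y)$ of distinct probes a *conflict* if they would block when colored 1 and 2, respectively. By Lemma 4.1, tokens never block. So an extension of $c$ to the probes is stable if and only if no conflict receives the colors $(1,2)$.

The *reading* of a probe of level $\ell$ is the pair

$$\bigl(\ell+\text{number of its arguments of color }k,\ \ \text{total value of its arguments}\bigr).$$

**Lemma 4.2.** *Suppose that all $k$-tokens have color $k$.*

1. *A pair $(x,y)$ of probes is a conflict if and only if $f(x)-f(y)=5$ and $g(y)-g(x)=L\gamma$.*
2. *If also all $(k-1)$-tokens have color $k-1$, then $(x,y)$ is a conflict if and only if $x$ is low, $y$ is high, and their readings are equal.*

*Proof.* Every probe has fewer than $L+kb$ neighbors of nonzero value. So $g<L\gamma+kb^{k-1}\le L\gamma+A$ on all probes, and item 1 follows from Lemma 4.1.

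Under the hypothesis of item 2, low probes have $g<A<L\gamma$ and high probes have $g\ge L\gamma$. In a conflict $(x,y)$, we have $g(y)\ge L\gamma$ and $g(x)=g(y)-L\gamma<A$. Thus $x$ is low and $y$ is high. The reading of a low probe is now $(f-5,\,g)$, and that of a high probe is $(f,\,g-L\gamma)$. So item 1 says that the readings agree. ∎

Call $c$ *good* if every $j$-token has color $j$, for all $j$, and the vertex tokens form a proper 2-coloring of $H$ with the colors 1 and $k$.

**Lemma 4.3.** *Every probe belongs to a conflict if and only if $c$ is good. In that case, exactly $2m+2k-3$ readings occur.*

*Proof.* Suppose that every probe belongs to a conflict. We determine the colors of the tokens in four stages.

*The $k$-tokens.* A low detector has $g\le5\gamma<L\gamma$, so it cannot be the second member of a conflict. It is therefore a first member, and has $f\ge5$. So all five of its neighbors have color $k$. Every $k$-token is adjacent to a low detector, and thus has color $k$.

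*The $(k-1)$-tokens.* Suppose that a high detector $x$ is the first member of a conflict $(x,y)$. By Lemma 4.2(1),

$$f(y)=f(x)-5<L,\qquad g(y)=g(x)+L\gamma.$$

Probes other than detectors have $f\ge L$, and low detectors have $g=0$. Hence $y$ is a high detector. Since $y$ has only $L$ neighbors, it follows that $g(y)=L\gamma$ and $f(y)=0$. Then $g(x)=0$ and $f(x)=5$. But $g(x)=0$ means that $f(x)=L>5$, a contradiction.

So every high detector is a second member and has $g\ge L\gamma$. All its neighbors therefore have color $k-1$. Every $(k-1)$-token is adjacent to a high detector, so Lemma 4.2(2) applies from now on.

*The other $j$-tokens.* For a scale or equality probe of level $\ell$, the first coordinate of the reading lies in $[\ell,\ell+b]$. These intervals are disjoint for different levels, and lie strictly between 0 and $2kL$. Such a probe can therefore conflict only within its own level.

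At level $2jL$, every high probe must have the reading of the single low probe. Different colors have different values, so all $j$-tokens have one common color.

We now use downward induction on $j\le k-2$. If the $(j+1)$-tokens have color $j+1$, then the second coordinate read by the low probe of level $(2j-1)L$ is $b^j$. For the high probe of that level, it is $b$ times the value of the common color of the $j$-tokens. That color is therefore $j$.

*The vertex tokens.* The two high probes of an edge $e$ now read

$$(\alpha_e+1,\ \beta_e)\qquad\text{and}\qquad(\alpha_e,\ \beta_e+1).\tag{4}$$

Each of these pairs has exactly one odd coordinate, and they are distinct over all edges. The low probe of $e$ for $v$ has the first reading if $c(v)=k$, and the second if $c(v)=1$.

If $c(v)=j$ with $1<j<k$, this probe reads $(\alpha_e,\beta_e+b^{j-1})$. Both coordinates are even and the first is at least $2kL$, so no high probe has this reading. Thus the vertex tokens use only the colors 1 and $k$. Both high probes of $e$ belong to conflicts, so $e$ contains both colors. This proves that $c$ is good.

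Conversely, let $c$ be good. All detectors read $(0,0)$. Each of the $2(k-2)$ scale and equality levels has a single reading. Each edge has the two readings (4). Every one of these $2m+2k-3$ readings occurs at both a low and a high probe. By Lemma 4.2(2), every probe belongs to a conflict. ∎

**Lemma 4.4.** *Let $\lambda=(1,\dots,1,1-k)$. Then $Z_T(\lambda)$ is the number of proper 2-colorings of $H$, multiplied by a nonzero integer computable in time polynomial in $|V(T)|$.*

*Proof.* Group the stable colorings by their restriction $c$ to the tokens. If $c$ is not good, some probe belongs to no conflict. Its color is then unconstrained, and summing over that color gives the factor $\sum_s\lambda_s=0$.

Let $c$ be good. By Lemma 4.2(2), the sum over the colors of the probes factors over the readings. Consider a reading shared by $a\ge1$ low probes and $a'\ge1$ high probes. Stability requires that none of these low probes has color 1, or that none of these high probes has color 2.

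The weights of the colors other than $s$ sum to $-\lambda_s$. By inclusion and exclusion, the factor for this reading is

$$(-\lambda_1)^a\,0^{a'}+0^a(-\lambda_2)^{a'}-(-\lambda_1)^a(-\lambda_2)^{a'}=-(-\lambda_1)^a(-\lambda_2)^{a'}.$$

The number of readings is odd. If $T$ has $n_{\rm low}$ low and $n_{\rm high}$ high probes, the probes together contribute

$$-(-\lambda_1)^{n_{\rm low}}(-\lambda_2)^{n_{\rm high}}.$$

Each $j$-token contributes $\lambda_j$. By Lemma 2.1(2), the vertex tokens contribute $(\lambda_1\lambda_k)^{|V(H)|/2}$. The product is nonzero and is the same for every good $c$. Good colorings correspond bijectively to proper 2-colorings of $H$. ∎

### 4.4 Implications of the Reduction

**Theorem 4.5.** *Fix $k\ge2$. The following hold for $\#\mathrm{SSA}$ with $k$ classes, on trees, with nonnegative integer preferences.*

1. *For one fixed matrix, the problem is $\#\mathsf P$-complete under polynomial-time Turing reductions. Under ETH, it has no $2^{o(d)}n^{O(1)}$-time algorithm for this matrix. For $k=2$, one can take the matrix (1).*
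2. *If the matrix is part of the input, then under ETH there is no $2^{o(d^k)}|I|^{O(1)}$-time algorithm.*
3. *Let $d(n)$ and $B(n)$ be positive integer functions computable in time $n^{O(1)}$, with $B(n)\ge(5k+1)6^{k-1}$ and*
$$\mu(n):=\min\{B(n)d(n),\ d(n)^k\}=\omega(\log n).$$
*Under ETH, there is no polynomial-time algorithm for the instances with $n$ seats, degree at most $d(n)$ and preferences at most $B(n)$.*

*Proof.* Membership in $\#\mathsf P$ is clear. By Lemmas 2.1 and 4.4, the number of satisfying assignments of $\varphi$ can be recovered from polynomially many values of $\#\mathrm{SSA}$ on $T$.

For item 1, take $b=6$. Then $P$ is fixed, and (3) gives $d=O(m)$ and $n=O(m^2)$. For item 2, take $b=\Theta(m^{1/k})$. Then $d^k=O(m)$ and $|I|=m^{O(1)}$. In either case, an algorithm with the stated running time would decide satisfiability in time $2^{o(m)}$.

For item 3, we may assume that $m$ is large. Let $C$ be a sufficiently large constant, and let $n$ be the least integer with $n\ge m^4$ and $\mu(n)\ge Cm$. For every fixed $\eta>0$, the integer $\lceil2^{\eta m}\rceil$ satisfies both conditions once $m$ is large. Hence $n=2^{o(m)}$, and we can find $n$ in time $n^{O(1)}$. Put

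$$\rho=\min\left\{m^{1/k},\ \left(\frac{B(n)}{5k+1}\right)^{1/(k-1)}\right\}\ge6.$$

Let $b$ be the largest integer at most $\rho$ with $b\equiv6\pmod{10}$. Then $b\ge\rho/3$. By (3), the preferences are at most $B(n)$, and $T$ has $O(m^{7/2})\le n$ seats. Its maximum degree is

$$O\bigl(m^{1/k}+m/B(n)\bigr)=O\bigl(C^{-1/k}+C^{-1}\bigr)\,d(n),$$

which is at most $d(n)$ for large enough $C$.

Attach a path of $r=n-|V(T)|$ new seats to a leaf of $T$, obtaining a tree $T'$ with exactly $n$ seats. The leaf and the new seats have degree at most two, so they never block. The neighborhoods of the probes are unchanged. Hence, as polynomials,

$$Z_{T'}=(\lambda_1+\dots+\lambda_k)^r\,Z_T.$$

A polynomial-time algorithm would give all coefficients of $Z_{T'}$ in time $n^{O(1)}$. We divide as polynomials to obtain $Z_T$, and then evaluate it as in Lemma 4.4. This decides $\varphi$ in time $n^{O(1)}=2^{o(m)}$, contradicting ETH. ∎

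By Theorem 3.2, the problem in item 3 takes polynomial time when $\mu(n)=O(\log n)$. Taking $B(n)\ge d(n)^{k-1}$ gives the degree threshold $(\log n)^{1/k}$. Taking $B(n)$ to be a sufficiently large constant gives the threshold $\log n$.

The reduction also limits the WFOMC theorem of Kůla et al. (2025). The logic $\mathrm C^2$ compares counts with constants. Suppose that we also allow comparisons between counts at two elements. For a unary predicate $C$ and a binary predicate $E$, let $M_1(x)$ and $M_2(x)$ count the $E$-neighbors of $x$ inside and outside $C$, respectively. Consider the sentence

$$\begin{aligned}\forall x\forall y:\ \neg\bigl(&C(x)\wedge\neg C(y)\\&\wedge\ M_1(x)+13M_2(x)<M_1(y)+13M_2(y)\\&\wedge\ 4M_1(y)+53M_2(y)<4M_1(x)+53M_2(x)\bigr).\end{aligned}$$

**Corollary 4.6.** *Give negative $C$-literals weight $-1$ and all other literals weight 1. Computing the WFOMC of this fixed sentence is $\#\mathsf P$-hard when $E$ is specified by closed-world evidence whose Gaifman graph is a tree.*

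*Proof.* Take $k=2$ and $b=6$, and let $E$ be the adjacency relation of $T$. By the calculation in Lemma 4.1, the two inequalities can hold together only for two probes. Probes are non-adjacent, so the models are exactly the stable colorings, with $C$ as color 1. The WFOMC is therefore $Z_T(1,-1)$, and Lemma 4.4 applies. ∎

## 5 New Results on the Existence of Stable Arrangements

Berriaud et al. (2023) showed that two classes can always be seated stably on a path or a cycle. A potential argument gives this on every graph.

**Proposition 5.1.** *Every two-class instance has a stable arrangement, and one can be found in polynomial time.*

*Proof.* Let $S$ be the set of seats of color 1, and let $e(S)$ be the number of edges inside $S$. Put

$$\Phi(S)=(p_{11}-p_{12})\,e(S)+p_{12}\sum_{x\in S}\deg x.$$

For $x\in S$, we have $u_1(x)=\Phi(S)-\Phi(S\setminus\{x\})$. Swapping a blocking pair therefore increases $\Phi$ by the gain of its class-1 agent. Since $\Phi$ takes $O(n^4)$ values, repeated swaps end after $O(n^4)$ steps. ∎

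With three classes there are unstable instances. Berriaud et al. (2023) give one in which a single agent is pursued by another and avoided by the rest. We use an agent of this kind to force one class to dominate the low-degree seats of a tree.

**Theorem 5.2.** *For the fixed matrix*

$$P=\begin{pmatrix}-1&0&20\\1&-1&-20\\-1&0&0\end{pmatrix},$$

*deciding whether a tree has a stable arrangement with given class sizes is $\mathsf{NP}$-complete. Under ETH, it cannot be decided in time $2^{o(d)}n^{O(1)}$.*

*Proof.* Membership in $\mathsf{NP}$ is clear. For this matrix,

$$u_1=-N_1+20N_3,\qquad u_2=N_1-N_2-20N_3,\qquad u_3=-N_1.$$

Let $\varphi$ be a 3-CNF formula with variables $x_1,\dots,x_q$ and at least one clause.

**The Construction.** To attach an *anchor* to a seat $v$, add a seat adjacent to $v$ and to two new leaves. To attach a *filler* to $v$, add a seat adjacent to $v$ and attach an anchor to the new seat.

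For each clause, create a *clause seat* with three fillers. For each occurrence $o$ of a variable $x_i$ in that clause, create a path $z_o,y_o,w_o$, and proceed as follows.

- Attach one anchor and six fillers to $w_o$.
- Attach $120i$ fillers to $z_o$.
- If $o$ is positive, attach $60i+30$ anchors to $z_o$, and join $z_o$ to the clause seat.
- If $o$ is negative, attach $60i$ anchors to $z_o$, and join $w_o$ to the clause seat.

Link consecutive clauses by an edge between fillers of their clause seats, using each filler at most once. The result is a tree of polynomial size and maximum degree $d=O(q)$.

Let $n_1$ be the number of anchors plus the number of occurrences. Let $n_3=1$, and let all remaining agents have class 2.

Call the seats $z_o$ *heavy* and all others *light*. We use three facts.

- **(F1)** Light seats have degree at most 9, and heavy seats are pairwise non-adjacent.
- **(F2)** Every seat has a light neighbor, and has at least as many light neighbors as heavy ones.
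- **(F3)** There are more than $d+9$ anchors. Indeed, a heavy seat of degree $d$ accounts for at least $d-2$ anchors, and the three seats $w_o$ of its clause account for 21 more.

**From a Stable Coloring to an Assignment.** Take a stable coloring with these class sizes, and let $r$ be the seat of color 3.

We first show that every light neighbor of $r$ has color 1. Suppose that a light neighbor $y$ has color 2. There is one heavy seat per occurrence, so the number of light seats of color 1 is at least the number of anchors. By (F3), one of them, say $x$, is adjacent to neither $r$ nor $y$. Then

$$u_1(y)\ge12>0\ge u_1(x),\qquad u_2(x)\ge-9>-12\ge u_2(y).$$

So $x$ and $y$ block, a contradiction. By (F2), it follows that $u_3(r)\le-1$ and $u_2(r)\ge0$.

Next, the closed neighborhood of every light seat contains a seat of color 1. This holds for $r$. Any other counterexample $y$ has color 2, is not adjacent to $r$, and has only neighbors of color 2. Then $u_3(y)=0>u_3(r)$ and $u_2(r)\ge0>u_2(y)$. So $r$ and $y$ block, again a contradiction.

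Consider the sets formed by an anchor and its two leaves, and the sets $\{z_o,y_o,w_o\}$. These are $n_1$ disjoint sets, each containing the closed neighborhood of a light seat. Each therefore contains exactly one seat of color 1, and no other seat has color 1.

Both leaves of an anchor must be covered, so every anchor has color 1. No filler or clause seat has color 1. Since heavy seats are adjacent to fillers, $r$ is not heavy.

Let $o$ be a positive and $o'$ a negative occurrence of $x_i$. Whatever the remaining colors are, we have

$$u_1(z_o)\le-60i-10<-60i-1\le u_1(z_{o'}),$$

$$u_2(z_o)\ge-60i+8>-60i+1\ge u_2(z_{o'}).$$

So $z_o$ cannot have color 1 while $z_{o'}$ has color 2.

Set $x_i$ to true exactly when $z_o$ has color 1 for some positive occurrence $o$ of $x_i$. Every clause seat has a neighbor of color 1, and there are two possibilities. If this neighbor is $z_o$ for a positive occurrence, that literal is true. If it is $w_{o'}$ for a negative occurrence, then $z_{o'}$ has color 2, so the variable is false. Thus $\varphi$ is satisfied.

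**From an Assignment to a Stable Coloring.** Take a satisfying assignment. Give color 1 to all anchors. For each occurrence $o$, give color 1 to $z_o$ if its variable is true, and to $w_o$ otherwise. Give color 3 to one leaf $r$, and color 2 to all other seats.

The class sizes are as prescribed. Every seat of color 2 has a neighbor of color 1 and is not adjacent to $r$.

The seat $r$ has utility $-1$. By (2), it envies neither its own anchor nor a seat of color 2. It envies another seat $x$ of color 1 only if $N_1(x)=0$. In that case $u_1(x)=0>u_1(r)$, so $x$ does not envy $r$. Thus $r$ is in no blocking pair.

Now suppose that $x$ of color 1 and $y$ of color 2 block. By (2),

$$-N_1(y)+\varepsilon_{xy}>u_1(x)\qquad\text{and}\qquad u_2(x)+2\varepsilon_{xy}>u_2(y).\tag{5}$$

Suppose first that $x$ is light. Then $N_1(x)\le1$, so $u_1(x)\ge-1$. Since $N_1(y)\ge1$, the first inequality forces $x$ and $y$ to be adjacent, with $N_1(x)=1$ and $N_3(x)=0$. There are two cases.

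- If $x$ is an anchor, then $y$ is one of its leaves, and $u_2(x)+2=1=u_2(y)$.
- If $x=w_o$, then $N_2(x)\ge7$ and $y$ has degree at most 6. So $u_2(x)+2\le-4\le u_2(y)$.

Both cases contradict the second inequality of (5).

So $x$ is heavy, belonging to a true variable $x_i$. Every heavy seat of a variable $x_j$ satisfies

$$-60j-30\le u_1\le-60j,\qquad -60j-1\le u_2\le-60j+28.$$

If $y$ is light, then $u_2(x)+2\le-30<u_2(y)$, contradicting (5). If $y$ is heavy, it is not adjacent to $x$ and belongs to a false variable $x_j$, so $j\ne i$. The first inequality of (5) fails when $j>i$, and the second fails when $j<i$.

The coloring is therefore stable. This proves $\mathsf{NP}$-hardness, and the ETH bound follows from $d=O(q)$. ∎

Since the matrix is fixed, Theorem 3.2 gives a matching running time of $2^{O(d)}n^{O(1)}$.

## 6 Conclusion

For fixed $k\ge2$ and bounded treewidth, the degree restriction in the seating theorem of Kůla et al. (2025) can be removed for envy-free arrangements. For stable arrangements, it can be relaxed to $O((\log n)^{1/k})$, which is optimal under ETH even on trees.

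Two questions remain open. For deciding existence with $k\ge3$ classes and arbitrary preferences, our bounds leave a gap between $2^{\Omega(d)}$ under ETH and $2^{O(d^k)}$. Our lower bounds also do not cover preferences restricted to 0 and 1.
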